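# Arrival-Intensity Control for Matching Queues with Many Classes in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a matching queue in which each match takes one impatient item from each of $K$ classes. A manager controls the $K$ arrival intensities around a nominal rate $n$, up to a fixed multiple of $n$. The criterion is the long-run average of a decreasing convex running cost per class plus a penalty for lost matches. We assume that the classes fall into finitely many types, that patience hazard rates are smallest at age zero, and that the cost of raising an intensity is superlinear.

For running costs of polynomial growth, we determine the limit of the optimal cost over all non-anticipating policies as $n,K\to\infty$ with $n^{-1/2}\log K\to\beta<\infty$. The limit is finite and is computed from one-dimensional Hamilton-Jacobi-Bellman (HJB) equations. It is attained by a decentralized policy that attempts matches at a constant pace and runs each class as a single-server queue. This policy delays matches and occasionally discards items. Neither is needed when patience is exponential.

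Without the growth condition, an integral test on the Legendre-Fenchel transform of the running cost decides whether the cost per class can remain bounded as $K\to\infty$. For identical classes with a quadratic cost, the value of the $K$-dimensional diffusion problem approaches its limit at the exact order $K^{-1/3}$.

**Keywords:** arrival-intensity control, matching queues, heavy traffic, state constraints, Legendre-Fenchel transform, HJB equation

**MSC Classification:** (Primary) 60K25, 93E20, (Secondary) 90B22

## 1 Introduction

This paper is about arrival-intensity control of many queues that must be served simultaneously. A match removes one item from every class, so one empty queue stops the whole system. Stock protects against such stops, but waiting items abandon. The manager can also speed up the arrivals of a class that is running short, at an increasing marginal cost. We determine the optimal balance when the arrival volume and the number of classes are both large.

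### 1.1 Motivation

Xie and Yin [1] studied this trade-off for a single-server queue in the framework of [2]. They reduce the queueing control problem (QCP) to a one-dimensional diffusion control problem (DCP) with a decreasing running cost and an idleness penalty. In their conclusions they propose extending the model, with a waiting-time state, to the multi-class matching system of [3].

That extension faces two obstacles. The diffusion state has dimension $K-1$, and $K$ is in the thousands in high-tech assembly [4]. In addition, the waiting time of an item depends on future arrivals in all other classes, so it cannot serve directly as a state.

There is also a question of scale. The system runs at the speed of its slowest class, and under static decisions the cost per class grows without bound in $K$ (cf. [4]). It is not evident that feedback can stop this growth, or that it can do so without coordinating the classes.

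### 1.2 Contributions

We use a long-run average criterion in place of the discounted criterion of [1]. Our standing conditions are Assumptions 1 and 2: finitely many types, hazard rates bounded below by their limiting value at age zero, and superlinear acceleration costs. Intensities are capped at $\bar\lambda n$, and the manager may delay matches and discard items.

First, we solve the QCP asymptotically for running costs of polynomial growth. If $K\to\infty$ and $n^{-1/2}\log K\to\beta<\infty$, the optimal cost per class converges to
$$
\gamma(\beta)=\inf_{\mu\in\mathbb R}\Big\{\sum_j\alpha_j\,\kappa_j\Big(\frac{\mu}{\theta_j}+\frac{\beta}{\eta}\Big)-p\mu\Big\}. \tag{1}
$$
Here $\alpha_j$ and $\theta_j$ are the proportion and abandonment rate of type $j$, $p$ is the penalty for lost matches, and $\eta>0$ solves $\bar\lambda(1-e^{-\eta})=\eta$. The function $\kappa_j$ is the value of a scalar diffusion problem with a state constraint. In particular, the number of classes disappears from the limit exactly when $\log K=o(\sqrt n)$.

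Second, the limit is attained by attempting matches at a constant pace. Each class then becomes a single-server queue, and its intensity depends only on its own quoted waiting time. This removes both obstacles above. The lower bound covers all non-anticipating policies, including fully coordinated ones.

Third, we characterize the running costs for which the system is scalable. With $G(s)=\sup_u\{-su-C(u)\}$, the cost per class can remain bounded as $K\to\infty$ if and only if
$$
I:=\int_1^\infty\frac{ds}{s+G(s)^+}<\infty \tag{2}
$$
for every type. Polynomial costs pass this test. The exponential cost of [1], continued to the whole line, fails it. So does the restriction $u\ge0$ used in the DCP of [1].

Finally, for identical classes with a quadratic cost, we show that the value of the $K$-dimensional diffusion problem lies below $\gamma(0)$ by an amount of exact order $K^{-1/3}$.

### 1.3 Literature Review

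Assembly-like queues go back to Harrison [5]. Heavy-traffic limits for multi-component matching with perishable items, with $K$ fixed, appear in [3, 6]. For fixed systems, asymptotic control of assembly and matching is studied in [7, 8], and state-dependent arrivals to two-sided queues in [9]. Ata and Xu [10] treat high-dimensional Brownian matching problems numerically.

The closest work with a growing number of components is that of Meijer et al. [4]. They optimize static capacities and base stocks in a Brownian assembly model. With level demand and a fixed holding cost, their cost per component has order $\sqrt{\log K}$. A level pace is an assumption of their base model, whereas here it emerges as optimal. We are not aware of an earlier result that identifies a finite optimal cost under dynamic intensity control as $K\to\infty$.

The limit $K\to\infty$ has the form of a mean-field control problem [11, 12]. Our interaction, however, is through the minimum of the states, which is not continuous in the empirical measure. We must also pass to the diffusion limit with up to exponentially many classes.

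Several tools are borrowed. The transform treatment of a decreasing running cost follows [1]. HJB solutions that blow up at a state constraint were studied by Lasry and Lions [13]. Our lower bound uses convex duality in the spirit of Bismut [14], through Fan's minimax theorem [15]. The rate estimate uses the IMS localization formula from Schrödinger operator theory [16].

### 1.4 Organization

Section 2 formulates the QCP. Section 3 introduces and solves the scalar DCP. Section 4 states the asymptotic lower bound and constructs the optimal policies. Section 5 gives the rate for quadratic costs, and Section 6 concludes. The proofs are in Appendices A–D.

**Notation.** We write $x^\pm=\max\{\pm x,0\}$, $x\vee y=\max\{x,y\}$ and $x\wedge y=\min\{x,y\}$. The letter $c$ denotes positive constants that do not depend on $n$ or $K$ and may change between lines.

## 2 Stochastic Model

### 2.1 Basic Model

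Fix $\bar\lambda>1$. The $n$th system has $K=K_n$ classes and starts empty. Each class has one of finitely many types $j$.

Let $\mathcal N_1,\dots,\mathcal N_K$ be independent unit-rate Poisson random measures on $\mathbb R\times[0,\bar\lambda n]$. Let $(\mathcal F_t)_{t\ge0}$ be a filtration such that their points up to time $t$ are $\mathcal F_t$-measurable and their later points are independent of $\mathcal F_t$. Points at negative times are used only in a proof.

The manager chooses predictable controls $u_i(t)\in[-(\bar\lambda-1)\sqrt n,\sqrt n]$. The arrival process $A_i(t)$ counts the points $(s,\xi)$ of $\mathcal N_i$ with $0<s\le t$ and $\xi\le n-\sqrt n\,u_i(s)$. As in [1], class $i$ therefore has arrival intensity $n-\sqrt n\,u_i(t)$.

A waiting item of type $j$ and age $a$ abandons at rate $h_{n,j}(a)$. More precisely, the $\mathcal F_t$-intensity of the abandonment process $B_i$ is the sum of these rates over the waiting class-$i$ items. Thus the manager does not know patience times in advance.

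The manager also chooses, in an adapted way, when to match, which items to use, and which items to discard. If $D$ counts matches and $S_i$ counts discards, the queue lengths satisfy
$$
Q_i(t)=A_i(t)-B_i(t)-S_i(t)-D(t)\ge0. \tag{3}
$$
Any such collection of decisions, possibly randomized, is an *admissible policy*. Instantaneous matching without discards is a special case.

### 2.2 A Sequence of Matching Systems

**Assumption 1.** We have $K_n\to\infty$, and the proportion of classes of type $j$ converges to $\alpha_j>0$. There are constants $\theta_j>0$ such that $h_{n,j}\ge\theta_j$ and
$$
\sup_{a\le x/\sqrt n}h_{n,j}(a)\to\theta_j\qquad\text{for every }x>0 .
$$

This covers every fixed patience law whose hazard rate is positive and continuous at zero and is smallest there. Exponential laws and uniform laws on $[0,b]$ are examples.

### 2.3 QCP Formulation

**Assumption 2.** Each type has a running cost $C_j:\mathbb R\to[0,\infty]$ that is convex, lower semicontinuous and nonincreasing, with
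$$
\lim_{u\to\infty}C_j(u)=0,\qquad \lim_{u\to-\infty}C_j(u)/|u|=\infty .
$$

The value $+\infty$ lets us encode constraints such as $u\ge0$. Linear growth at $-\infty$, as in the two sample prelimit costs of [1], is excluded.

Let $j(i)$ be the type of class $i$, and fix $p>0$. The cost of a policy is
$$
J_n=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\frac1K\sum_{i=1}^K\int_0^T C_{j(i)}(u_i(t))\,dt+p\,\frac{nT-D(T)}{\sqrt n}\Big]. \tag{4}
$$
The last term is the scaled shortfall of matches. It replaces the idleness penalty of the single-server problem. We write $J_n^*$ for the infimum of $J_n$ over admissible policies.

## 3 Diffusion Control Problem (DCP)

In this section we fix a type and drop the index $j$.

### 3.1 Problem Formulation

Suppose matches occur at the constant rate $n+\mu\sqrt n$. Formally, $Y=Q_i/\sqrt n+\mu/\theta$ then satisfies
$$
dY=-(u+\theta Y)\,dt+dW. \tag{5}
$$
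Keeping at least $b\sqrt n$ items in stock means keeping $Y$ above $r=\mu/\theta+b$. The DCP asks for the least average running cost of doing so.

We formulate it in stationarity. Let $W$ be a two-sided Brownian motion, and let $\mathcal G$ be generated by its increments before time $0$. For a $\mathcal G$-measurable variable $v$, let $v(t)$ be the same functional of the path shifted by $t$. For bounded $v$, the stationary solution of (5) under the control $v(\cdot)$ is
$$
Y^v(t)=N(t)-\int_{-\infty}^te^{-\theta(t-s)}v(s)\,ds,\qquad N(t)=\int_{-\infty}^te^{-\theta(t-s)}\,dW(s).
$$
We impose the constraint through a growing penalty:
$$
\kappa(r)=\sup_{\Lambda>0}\ \inf_v\ \mathbb E\big[C(v)+\Lambda\,(r-Y^v(0))^+\big]. \tag{6}
$$
The infimum is over bounded $\mathcal G$-measurable $v$ with $\mathbb EC(v)<\infty$.

### 3.2 Analysis of the HJB Equation

Define
$$
G(s)=\sup_{u\in\mathbb R}\{-su-C(u)\},\qquad s\ge0 .
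$$
By Assumption 2, $G$ is finite, convex and continuous on $[0,\infty)$, with $G(0)=0$.

For all $P,\varepsilon>0$ there is a nonincreasing Lipschitz function $\hat u$ such that
$$
C(\hat u(s))+s\,\hat u(s)\le-G(s)+\varepsilon,\qquad 0\le s\le P. \tag{7}
$$
Indeed, take the minimizer of $C(u)+su+\tau u^2$. As $\tau\downarrow0$, the minimum decreases to $-G(s)$, uniformly on $[0,P]$ by Dini's theorem.

The HJB equation with average cost $g$ is
$$
\inf_u\{\tfrac12\phi''-(u+\theta y)\phi'+C(u)\}=g .
$$
In terms of the marginal value of stock $\Pi=-\phi'$, it reads
$$
\mathcal H\Pi:=-\tfrac12\Pi'+\theta y\,\Pi-G(\Pi)=g. \tag{8}
$$

**Theorem 1.** *Under Assumption 2, for every $g>0$ there are $r(g)\in[-\infty,\infty)$ and a positive $C^1$ solution $\Pi_g$ of (8) on $(r(g),\infty)$ with the following properties, where $I$ is the integral in (2).*

1. *$\Pi_g'<0$, and $y\,\Pi_g(y)$ is bounded as $y\to\infty$.*
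2. *If $I=\infty$, then $r(g)=-\infty$.*
3. *If $I<\infty$, then $r(g)$ is finite and $\Pi_g(y)\to\infty$ as $y\downarrow r(g)$. Moreover, $r(g)\to\infty$ as $g\to\infty$.*

In a single-server problem with idleness penalty $P$, the boundary is the point where $\Pi_g=P$. The present problem corresponds to $P=\infty$, because a shortage in one class idles all the others.

### 3.3 Optimal Solution of the DCP

**Lemma 2 (Verification lemma).** *Let $g>0$. Then $\kappa(r)\ge g$ for every $r>r(g)$. If $I<\infty$, then $\kappa(r(g))\le g$.*

We also need a dual description of $\kappa$. For a bounded $\mathcal G$-measurable $z\ge0$, put
$$
\Xi^z=\mathbb E\Big[\int_0^\infty e^{-\theta s}z(s)\,ds\,\Big|\,\mathcal G\Big],\qquad \mathcal D_r(z)=\mathbb E\big[z\,(r-N(0))\big]-\mathbb E\,G(\Xi^z).
$$
Call $z$ *simple* if it is a Lipschitz function of finitely many increments of $W$ before time $0$ and takes values in a compact subset of $(0,\infty)$.

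**Theorem 3.** *Under Assumption 2,*
$$
\kappa(r)=\sup_{z\ge0\text{ bounded}}\mathcal D_r(z)=\sup_{z\text{ simple}}\mathcal D_r(z)\ \ge\ C(-\theta r). \tag{9}
$$
*If $I=\infty$, then $\kappa\equiv\infty$. If $I<\infty$, then $\kappa$ is finite, convex and nondecreasing, and $\kappa(r(g))=g$ for every $g>0$.*

It follows that $\gamma(\beta)$ in (1) is finite exactly when every type satisfies (2). The infimum is then attained, by (9) and superlinearity.

**Example 1.** Suppose that, for some integer $\ell\ge2$,
$$
C(u)\le c\,(1+|u|^\ell),\qquad u\in\mathbb R. \tag{10}
$$
This is the growth condition of [1]. Then $G(s)\ge c\,s^{\ell/(\ell-1)}$ for large $s$, so $I<\infty$.

If $C(u)=e^{-u}$ on $\mathbb R$, then $G(s)=s\log s-s$ and $I=\infty$. If $C=\infty$ on a left half-line, then $G$ grows at most linearly and again $I=\infty$.

**Example 2.** Let $C(u)=\frac12(u^-)^2$, so that $G(s)=s^2/2$. The substitution $\Pi_g=\psi'/\psi$ turns (8) into Hermite's equation
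$$
\tfrac12\psi''-\theta y\psi'+g\psi=0. \tag{11}
$$
For $g=\theta$ one has $\psi(y)=y$. Hence $\kappa(0)=\theta$, and the corresponding feedback is $u(y)=-1/y$.

## 4 Asymptotic Optimality

Recall that $\eta$ is the positive root of $\bar\lambda(1-e^{-\eta})=\eta$.

**Theorem 4 (Asymptotic lower bound).** *Under Assumptions 1 and 2, for every finite $\beta$ with $0\le\beta\le\liminf_n n^{-1/2}\log K_n$,*
$$
\liminf_{n\to\infty}J_n^*\ge\gamma(\beta).
$$
*This includes the case $\gamma(\beta)=\infty$.*

We next describe the policies that attain the bound. A *paced policy* has a clock that ticks at the positive multiples of $1/\nu$, where $\nu=n+\mu\sqrt n$. At each tick, the oldest item is removed from every nonempty queue. The removed items form a match if all queues were nonempty, and are discarded otherwise. Put
$$
V_i(t)=Q_i(t)+1-(\nu t-\lfloor\nu t\rfloor).
$$
Then $V_i(t)/\nu$ is the *quoted waiting time*: the time until a new class-$i$ item would be removed if nothing abandoned. The control $u_i(t)$ is a function of $V_i(t-)$ alone. The queues therefore evolve independently.

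The feedback is given in (18) below. It uses the maximal intensity while the queue is below a safety stock of about $\beta\sqrt n/\eta$. After a short transition zone, it follows the HJB feedback $\hat u(\Pi_g)$. Arrivals are switched off at a high level.

**Theorem 5 (Asymptotic optimality).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose every $C_j$ satisfies (10) and $n^{-1/2}\log K_n\to\beta\in[0,\infty)$. Then $J_n^*\to\gamma(\beta)$, and this limit is attained by a sequence of paced policies.*

*(b) Suppose only that every type satisfies (2). Then there is a sequence $\bar K_n\to\infty$ such that the same conclusion holds, with $\beta=0$, whenever $K_n\le\bar K_n$.*

**Corollary 6.** *Let Assumptions 1 and 2 hold.*

1. *The sequence $K_n\to\infty$ can be chosen so that $J_n^*$ stays bounded if and only if every type satisfies (2).*
2. *If every $C_j$ satisfies (10), then $J_n^*$ is bounded if and only if $\log K_n=O(\sqrt n)$. It converges to $\gamma(0)$ if and only if $\log K_n=o(\sqrt n)$.*

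*Proof.* Let $\theta_*=\min_j\theta_j$. Substituting $\mu'=\mu+\theta_*\beta/\eta$ in (1) and using the monotonicity of $\kappa_j$ gives
$$
\gamma(\beta)\ge\gamma(0)+p\,\theta_*\beta/\eta ,
$$
with equality for a single type. Now apply Theorems 3–5, whose proofs are valid along any subsequence. ∎

**Remark 1 (Instantaneous matching).** For exponential patience with rates $\theta_j$, the same limits hold when matches must be made at once and discards are forbidden. The lower bound already covers this case. For the upper bound, the manager feeds the real arrivals into a virtual paced system $(Q^{\rm v},D^{\rm v})$ and uses its controls.

Let $\Delta_i=A_i-B_i-Q_i^{\rm v}-D^{\rm v}$. As long as every $\Delta_i\ge0$, we have $D=\min_i(A_i-B_i)\ge D^{\rm v}$, and $\Delta_i=0$ implies $Q_i\le Q_i^{\rm v}$. Only a real abandonment can decrease $\Delta_i$.

When $\Delta_i=0$, the manager copies each real abandonment into the virtual queue and simulates further ones at rate $\theta_{j(i)}(Q_i^{\rm v}-Q_i)$. Otherwise the manager simulates abandonments at rate $\theta_{j(i)}Q_i^{\rm v}$. The virtual system then has the law of the paced system, and every $\Delta_i$ stays nonnegative. Hence $D\ge D^{\rm v}$ at the same running cost.

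## 5 Rate of Convergence for a Quadratic Cost

Consider $K$ identical classes. In the formal diffusion limit with instantaneous matching, the scaled queues are $Y_i-\min_kY_k$. Here $Y_1,\dots,Y_K$ solve (5) with independent Brownian motions. The scaled deviation of the matching rate is the time average of $\theta\min_kY_k$. The $K$-dimensional diffusion problem therefore has value
$$
\Gamma_K=\inf_u\ \limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Big[\frac1K\sum_iC(u_i)-p\theta\min_iY_i\Big]dt,
$$
where the infimum is over bounded progressively measurable controls.

**Theorem 7.** *Let $C(u)=\frac12(u^-)^2$. There are constants $c,c'>0$, depending only on $p$ and $\theta$, such that for all $K\ge2$,*
$$
c\,K^{-1/3}\le\gamma(0)-\Gamma_K\le c'K^{-1/3}.
$$

The exponent comes from the boundary. The optimal stationary density vanishes quadratically there, so the lowest of $K$ independent classes lies about $K^{-1/3}$ above it. The theorem shows that coordination cannot gain a larger order.

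## 6 Conclusions

Under Assumptions 1 and 2 and polynomial growth of the running costs, a matching system with many classes is optimally run, in the limit, as a family of single-server queues sharing a clock. Feedback keeps the cost per class bounded for up to $e^{O(\sqrt n)}$ classes. Unbounded diffusion-scale acceleration is essential, and (2) says how expensive it may be.

We have not treated the discounted criterion, acceleration costs of linear growth, or hazard rates that fall below their initial value. The rate in Theorem 7 is proved only for the quadratic diffusion problem.

## Appendix A. Proof of Theorem 1

Write (8) as
$$
\Pi'=-2H(y,\Pi),\qquad H(y,s)=G(s)+g-\theta ys .
$$
The right side is locally Lipschitz for $s>0$.

*Monotonicity propagates to the left.* Suppose a positive solution has $\Pi'(y_2)<0$, and let $y_1<y_2$ be the largest zero of $\Pi'$ below $y_2$. Since $\Pi(y)-\Pi(y_1)=o(y-y_1)$,
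$$
H(y,\Pi(y))=-\theta\,\Pi(y_1)(y-y_1)+o(y-y_1).
$$
Thus $\Pi'>0$ just to the right of $y_1$, a contradiction. So $\Pi'<0$ everywhere to the left of $y_2$.

*Existence.* Choose $y_0>0$ such that $|G|\le g/2$ on $[0,3g/(2\theta y_0)]$. For $y\ge y_0$,
$$
H\Big(y,\frac{g}{4\theta y}\Big)>0\ge H\Big(y,\frac{3g}{2\theta y}\Big).
$$
For $k>y_0$, solve the equation backward from $\Pi(k)=g/(4\theta k)$. By the previous paragraph, $H>0$ along this solution. It is therefore decreasing and stays below $3g/(2\theta y)$ on $[y_0,k]$.

By the Arzelà–Ascoli theorem, a subsequence converges as $k\to\infty$ to a nonincreasing solution on $[y_0,\infty)$ with $0\le\Pi\le3g/(2\theta y)$. It is positive, since at a zero we would have $\Pi'=-2g$. It tends to zero, so $\Pi'<0$ at arbitrarily large points.

Extend this solution to the left, to its maximal interval $(r(g),\infty)$. Then $\Pi'<0$ throughout, which proves part 1. If $r(g)$ is finite, maximality forces $\Pi\to\infty$ there.

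*Part 2.* On a bounded $y$-interval, $-\Pi'\le c\,(\Pi+G(\Pi)^+)$ wherever $\Pi\ge1$. If $I=\infty$, this excludes blow-up.

*Part 3.* The ratio $G(s)/s$ is nondecreasing, and $I<\infty$ forces it to tend to infinity. Suppose $y_1$ is such that $H(y_1,\cdot)>0$ on $[0,\infty)$. Since $-\Pi'\ge2H(y_1,\Pi)$ for $y\le y_1$,
$$
r(g)\ge y_1-\int_0^\infty\frac{ds}{2H(y_1,s)}>-\infty .
$$
For a given $g$, choose $u_1$ with $C(u_1)<g$ and take $y_1=-u_1/\theta$. Then $H(y_1,s)\ge g-C(u_1)>0$, so $r(g)$ is finite.

For a given $y_1$, positivity holds for all large $g$, and the integral tends to zero as $g\to\infty$ by dominated convergence. Hence $r(g)\to\infty$. ∎

## Appendix B. Proofs from Section 3.3

### B.1 Proof of Lemma 2

For $a>r(g)$, put $P=\Pi_g(a)$ and $\Psi_a(y)=\Pi_g(y\vee a)$. This function is bounded and Lipschitz. For $y\ne a$,
$$
\mathcal H\Psi_a(y)=g-H(y,P)\mathbf 1_{\{y<a\}},\qquad H(y,P)=H(a,P)+\theta P(a-y), \tag{12}
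$$
and $H(a,P)>0$.

Apply Itô's formula to a primitive of $\Psi_a$ along the stationary process $Y^v$. Writing $Y=Y^v(0)$, we obtain
$$
\mathbb E\big[-\tfrac12\Psi_a'(Y)+(v+\theta Y)\Psi_a(Y)\big]=0 .
$$
Together with (12), this gives
$$
\mathbb EC(v)+\mathbb E[H(Y,P);Y<a]=g+\mathbb E\big[C(v)+v\Psi_a(Y)+G(\Psi_a(Y))\big]. \tag{13}
$$
The last expectation is nonnegative by the definition of $G$.

If $r>r(g)$, choose $a\in(r(g),r)$. For some $\Lambda$ we have $H(y,P)\mathbf 1_{\{y<a\}}\le\Lambda(r-y)^+$ for all $y$. Then (13) gives $\kappa(r)\ge g$.

Now let $I<\infty$, and use the feedback $\hat u(\Psi_a(y))$ with $\hat u$ from (7). This feedback is bounded, Lipschitz and nondecreasing. Two solutions of (5) with the same noise therefore approach each other at rate at least $\theta$. Starting from time $-k$ and letting $k\to\infty$ yields a stationary solution of the form $Y^v$. By (7), (12) and (13),
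$$
\mathbb EC(v)+\theta P\,\mathbb E(r(g)-Y)^+\le g+\varepsilon .
$$
As $a\downarrow r(g)$ we have $P\to\infty$. Hence $\kappa(r(g))\le g$. ∎

### B.2 Proof of Theorem 3

We use Fan's minimax theorem [15] in the following form. Let $f(z,v)$ be a real function that is concave and upper semicontinuous in $z$ on a compact convex set, and convex in $v$ on a convex set. Then $\inf_v\max_zf=\max_z\inf_vf$.

Apply it to
$$
f(z,v)=\mathbb E[C(v)+z(r-Y^v(0))]
$$
on the weak* compact set of $\mathcal G$-measurable $z$ with $0\le z\le\Lambda$. The maximum over $z$ is the expectation in (6). By stationarity,
$$
f(z,v)=\mathbb E[z(r-N(0))]+\mathbb E[C(v)+v\,\Xi^z].
$$
By (7), its infimum over $v$ is $\mathcal D_r(z)$. This proves the first equality in (9).

Every bounded $z\ge0$ is an $L^1$ limit of uniformly bounded simple variables, and $\mathcal D_r$ is continuous along such sequences. This gives the second equality. Constants $z=\theta s$ give
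$$
\kappa(r)\ge\sup_{s\ge0}\{\theta rs-G(s)\}=C(-\theta r).
$$

As a supremum of nondecreasing affine functions, $\kappa$ is convex and nondecreasing. If $I=\infty$, Lemma 2 gives $\kappa\ge g$ for all $g$. If $I<\infty$, then $\kappa$ is finite because $\kappa(r(g))\le g$ and $r(g)\to\infty$. It is therefore continuous, and Lemma 2 yields $\kappa(r(g))=g$. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Theorem 4

We may restrict attention to a subsequence and to policies whose costs $J_n$ are bounded above and converge to $\liminf J_n^*$. If there is no such subsequence, there is nothing to prove.

To avoid repeated extraction of subsequences in $T$, let $\operatorname{Lim}$ denote the limit along a fixed free ultrafilter on $T\in\mathbb N$. Write
$$
\langle f\rangle=\operatorname{Lim}\frac1T\int_0^T\mathbb Ef(t)\,dt .
$$

**Step 1: A priori bounds.** Define
$$
R(t)=\frac{D(t)-nt}{\sqrt n},\qquad \mu_n=\operatorname{Lim}\frac{\mathbb ER(T)}T,\qquad L_i=\operatorname{Lim}\frac{\mathbb E[B_i(T)+S_i(T)]}{T\sqrt n}.
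$$
The lower bound on the hazard rate gives $\mathbb EQ_i(t)\le\bar\lambda n/\theta_{j(i)}$. Hence (3) implies $-\mu_n=\langle u_i\rangle+L_i$ for each $i$. Therefore
$$
J_n\ge\frac1K\sum_i\langle C_{j(i)}(u_i)\rangle-p\mu_n=\frac1K\sum_i\big(\langle C_{j(i)}(u_i)+pu_i\rangle+pL_i\big).
$$
Since $C_j(u)+pu\ge p|u|-G_j(2p)^+$, we obtain
$$
\frac1K\sum_i\big(\langle|u_i|\rangle+L_i\big)\le c,\qquad|\mu_n|\le c. \tag{14}
$$
Pass to a further subsequence with $\mu_n\to\mu$.

Fix a type, drop its index, and label its classes $1,\dots,k$. Let $\operatorname{Av}$ denote the average over these classes. Since $k/K\to\alpha>0$, the first bound in (14) also holds for $\operatorname{Av}$. By (9), it suffices to prove, for every simple $z$, that
$$
\liminf_n\operatorname{Av}\langle C(u_i)\rangle\ge\mathcal D_r(z),\qquad r=\frac\mu\theta+\frac\beta\eta. \tag{15}
$$
Summing over types then gives the theorem.

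**Step 2: Separating the noise from the control.** Let $W_i$ be the two-sided process with $W_i(0)=0$ and
$$
W_i(t)-W_i(s)=n^{-1/2}\big(\mathcal N_i((s,t]\times[0,n])-n(t-s)\big).
$$
These processes are independent and do not depend on the policy. Put $X_i=Q_i/\sqrt n$. Because $h_n\ge\theta$, equation (3) gives the following inequality of measures:
$$
dX_i+dR\le-(u_i+\theta X_i)\,dt+dW_i+dM_i^A-dM_i^B .
$$
Here $M_i^A$ is the scaled compensated arrival process minus $W_i$, and $M_i^B$ is the scaled compensated abandonment process. Both are martingales. Their expected quadratic variations are $n^{-1/2}\,\mathbb E\int_0^t|u_i|\,ds$ and $n^{-1}\mathbb EB_i(t)$.

Integrate against $e^{-\theta(t-s)}$ over $(0,t]$. With
$$
\tilde R(t)=\int_0^te^{-\theta(t-s)}dR,\qquad U_i(t)=\int_0^te^{-\theta(t-s)}u_i\,ds,\qquad N_i(t)=\int_{-\infty}^te^{-\theta(t-s)}dW_i,
$$
we get
$$
-U_i\ge\tilde R+X_i-N_i-e_i, \tag{16}
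$$
where
$$
e_i(t)=\int_0^te^{-\theta(t-s)}\,d(M_i^A-M_i^B)-e^{-\theta t}N_i(0).
$$
The martingale isometry and (14) give $\operatorname{Av}\langle e_i^2\rangle\le c\,n^{-1/2}$.

For fixed $n$, $\mathbb E\tilde R(t)$ is bounded in $t$: from below by $-\sqrt n/\theta$, and from above by (16). Since $R=\tilde R+\theta\int_0^\cdot\tilde R$, it follows that $\langle\tilde R\rangle=\mu_n/\theta$.

**Step 3: Dual weights.** Let $z_i(t)$ be the functional $z$ evaluated on the path $W_i$ shifted by $t$. Put $m=\mathbb Ez$ and
$$
w_i(t)=\frac{m\,z_i(t)}{k^{-1}\sum_{l\le k}z_l(t)},\qquad \Xi_i(t)=\mathbb E\Big[\int_0^\infty e^{-\theta s}w_i(t+s)\,ds\,\Big|\,\mathcal F_t\Big].
$$
The weights are positive and bounded by a constant $\bar w$. Their average is exactly $m$ at all times. This normalization means that we need no information on the fluctuations of the common term $\tilde R$.

Future points are independent of $\mathcal F_t$. Hence the law of $(w_i(t),N_i(t),\Xi_i(t))$ does not depend on $i$, on $t$, or on the policy.

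For fixed $n$, the control $u_i$ is bounded and adapted, so Fubini's theorem gives $\langle w_iU_i\rangle=\langle u_i\Xi_i\rangle$. Also $C(u_i)\ge-u_i\Xi_i-G(\Xi_i)$. Multiplying (16) by $w_i$ and averaging, we find
$$
\operatorname{Av}\langle C(u_i)\rangle\ge\frac{m\mu_n}\theta+\operatorname{Av}\langle w_iX_i\rangle-\mathbb E[w_1(0)N_1(0)]-\mathbb EG(\Xi_1(0))-c\,n^{-1/4}. \tag{17}
$$

We claim that the two expectations in (17) converge to $\mathbb E[zN(0)]$ and $\mathbb EG(\Xi^z)$. For fixed $t$, the variables $z_i(t)$ are bounded and i.i.d., and their mean tends to $m$ by the central limit theorem. Thus $\mathbb E|w_1(t)-z_1(t)|\to0$. Since $\mathbb EN_1(0)^2=1/(2\theta)$ and $G$ is uniformly continuous on bounded intervals, we may replace $w_1$ by $z_1$ in both expectations.

By the functional central limit theorem and Skorokhod's representation, we can realize the pasts $(W_1(t))_{t\le0}$, for all $n$, so that they converge locally uniformly to the past of $W$. Do the same for the futures on an independent space. Then $z_1(s)\to z(s)$ boundedly for every $s$. Conditioning on all the pasts shows that the conditional integrals converge to $\Xi^z$ in $L^1$. Finally,
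$$
N_1(0)=-\theta\int_{-\infty}^0e^{\theta s}W_1(s)\,ds\to N(0)\quad\text{in }L^1,
$$
because $\mathbb EW_1(s)^2=|s|$. This proves the claim.

To obtain (15), it remains to show that $\liminf_n\operatorname{Av}\langle w_iX_i\rangle\ge m\beta/\eta$. This is trivial when $\beta=0$.

**Step 4: The unavoidable safety stock.** Let $\beta>0$. Strict concavity of $x\mapsto\bar\lambda(1-e^{-x})$ gives $\bar\lambda e^{-\eta}<1$. Set
$$
c_1=\frac1{\eta(1-\bar\lambda e^{-\eta})},\qquad c_2=\bar\lambda e^{-\eta}c_1,\qquad\tau=\frac{c_1\beta}{\sqrt n},
$$
so that $c_1-c_2=1/\eta$.

Fix $0<\varepsilon<m/\bar w$. Let $\mathcal S(t)$ be the set of the $\lceil\varepsilon k\rceil$ shortest queues at time $t$, with ties broken by index. Let $q(t)$ be the largest queue length in $\mathcal S(t)$. Fewer than $\varepsilon k$ queues are shorter than $q(t)$, so
$$
\operatorname{Av}\,w_i(t)Q_i(t)\ge(m-\varepsilon\bar w)\,q(t).
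$$

Let $\xi_i$ be the number of points of $\mathcal N_i$ during $(t,t+\tau]$. Every match uses an item of every class, so
$$
D(t+\tau)-D(t)\le q(t)+\min_{i\in\mathcal S(t)}\xi_i .
$$
The $\xi_i$ are i.i.d. Poisson variables with mean $\bar\lambda c_1\beta\sqrt n$, independent of $\mathcal F_t$. For $0<x<\bar\lambda c_1$, Stirling's formula gives
$$
\mathbb P(\xi_i\le x\beta\sqrt n)\ge e^{-(\rho(x)+o(1))\beta\sqrt n},\qquad\rho(x)=x\log\frac{x}{\bar\lambda c_1}-x+\bar\lambda c_1 .
$$
The function $\rho$ is strictly decreasing on this interval, and $\rho(c_2)=\eta(c_1-c_2)=1$.

We have $\log(\varepsilon k)\ge(1-o(1))\beta\sqrt n$. For every $x>c_2$, the minimum above is therefore at most $x\beta\sqrt n$ with probability tending to one. Since $\xi_i/\sqrt n$ is bounded in $L^2$, the expected minimum is at most $(c_2+o(1))\beta\sqrt n$.

On the other hand, $\int_0^T(D(t+\tau)-D(t))\,dt\ge\tau D(T)-\tau D(\tau)$. Hence
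$$
\langle D(\cdot+\tau)-D\rangle\ge\tau(n+\mu_n\sqrt n)=(c_1+o(1))\beta\sqrt n .
$$
It follows that $\langle q\rangle\ge(\beta/\eta-o(1))\sqrt n$. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ completes the proof. ∎

### C.2 Proof of Theorem 5(a)

By Theorem 4, only the upper bound is needed. Let $\mu$ attain the infimum in (1), and fix $\varepsilon>0$ and $b>\beta/\eta$. We treat one class and drop its indices. Put
$$
r=\mu/\theta+b,\qquad g=\kappa(r)+\varepsilon .
$$
Theorem 3 gives $r(g)>r$.

**Step 1: A supersolution.** We construct a nonnegative $C^1$ function $\Psi$ on $(r,\infty)$ and a level $\bar y$ such that:

- $\mathcal H\Psi\le g+\varepsilon$;
- $\Psi(y)=c_0(y-r)^{-\ell}$ near $r$, for some $c_0>0$;
- $\Psi=0$ on $[\bar y-1,\infty)$.

Take $a>r(g)$ with $P=\Pi_g(a)\ge1$. Set $\Psi=\Pi_g$ on $[a,\infty)$, and
$$
\Psi(y)=P\Big(\frac{a-r}{y-r}\Big)^\ell,\qquad r<y<a .
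$$
On the latter interval, $\Psi\ge P$ and $-\Psi'\le\ell\,\Psi^{1+1/\ell}/(r(g)-r)$. By Example 1, $G(s)\ge c\,s^{1+1/(\ell-1)}$ for large $s$. So $\mathcal H\Psi\le0$ on $(r,a)$ once $a$ is close enough to $r(g)$.

Round the corner at $a$ on a short interval, keeping the derivative between its two one-sided values up to a small error. Since $\mathcal H$ is affine in $\Psi'$ and continuous in $(y,\Psi)$, this leaves $\mathcal H\Psi\le g+\varepsilon$.

Finally, multiply by a smooth cutoff $\chi$ of fixed shape that falls from $1$ to $0$ on $[\bar y-2,\bar y-1]$. For $y\ge\bar y-2$,
$$
\mathcal H(\chi\Pi_g)=\chi\,(g+G(\Pi_g))-\tfrac12\chi'\Pi_g-G(\chi\Pi_g).
$$
This is at most $g+\varepsilon$ for large $\bar y$, because $\Pi_g(y)\to0$.

**Step 2: The feedback.** Let $Y=V/\sqrt n+\mu/\theta$ and $x_n=2\bar\lambda\ell/((\bar\lambda-1)\sqrt n)$. For a small $\delta>0$ chosen below, use the control $u_n(Y(t-))$, where
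$$
u_n(y)=\begin{cases}
-\dfrac{2\bar\lambda\ell}{(y-r)\vee x_n},&y\le r+\delta,\\[2mm]
\hat u(\Psi(y)),&r+\delta<y\le\bar y,\\[1mm]
\sqrt n,&y>\bar y .
\end{cases} \tag{18}
$$
Here $\hat u$ satisfies (7) on the range of $\Psi$ over $[r+\delta,\infty)$. This control is admissible for large $n$. It gives the intensity $\bar\lambda n$ whenever $y\le r$.

The process $V$ decreases at rate $\nu$. It jumps by $+1$ at an arrival and by $-1$ at an abandonment. It is continuous at a tick unless the queue is empty, in which case it jumps from $0$ to $1$. We call this an *empty tick*.

Arrivals stop above $\bar y$, so $V\le c\sqrt n$, and every item leaves by age $c/\sqrt n$. By Assumption 1, the abandonment intensity is
$$
\zeta=\sqrt n\,(\theta Y-\mu+o(1)),
$$
with a deterministic bound on the $o(1)$ term.

**Step 3: The running cost.** Put $\iota=n^{-1/2}$ and $\Psi_n(y)=\Psi(y\vee(r+x_n))$, and let $\phi_n'=-\Psi_n$. Between ticks, the drift of $\phi_n(Y)$ at $Y=y$ is
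$$
\mathcal A=(\sqrt n+\mu)\Psi_n(y)-(n-\sqrt n\,u_n)\int_y^{y+\iota}\Psi_n+\zeta\int_{y-\iota}^y\Psi_n .
$$
We bound $\mathcal A+C(u_n)$ in the three regions of (18).

*Region $y\le r+\delta$.* Take $\delta$ small enough that $\Psi=c_0(y-r)^{-\ell}$ on $(r,r+2\delta]$. Put $x=(y-r)\vee x_n$, so that $\iota/x\le1/(2\ell)$. By Bernoulli's inequality,
$$
\Psi_n\ge(1-\ell\iota/x)\,\Psi_n(y)\ \text{ on }[y,y+\iota],\qquad\Psi_n\le2\Psi_n(y)\ \text{ on }[y-\iota,y].
$$
Using $n-\sqrt n\,u_n\le\bar\lambda n$, we obtain
$$
\mathcal A\le\Psi_n(y)\Big(\mu+u_n+\frac{\bar\lambda\ell}x+2\zeta\iota\Big)\le c_0x^{-\ell}\Big(c-\frac{\bar\lambda\ell}x\Big).
$$
By (10), $C(u_n)\le c\,(1+x^{-\ell})$. We can therefore fix $\delta$, independently of $n$, so that $\mathcal A+C(u_n)\le0$ in this region for all large $n$.

*Region $r+\delta<y\le\bar y$.* The control is bounded and $\Psi'$ is uniformly continuous. Taylor's formula gives, uniformly in $y$,
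$$
\mathcal A+C(u_n)=-\tfrac12\Psi'+\theta y\Psi+u_n\Psi+C(u_n)+o(1)\le g+2\varepsilon+o(1).
$$

*Region $y>\bar y$.* Here $\mathcal A=0$ and $C(\sqrt n)\to0$.

For fixed $n$, the process $\phi_n(Y)$ is bounded, and empty ticks only decrease it. Dynkin's formula shows that the long-run average running cost is at most $\kappa(r)+3\varepsilon+o(1)$.

**Step 4: Lost matches.** Choose $\eta'\in(\beta/b,\eta)$ and let $f=e^{-\eta'V}$. Between ticks, its drift is
$$
f\cdot\big[\nu\eta'-(n-\sqrt n\,u_n)(1-e^{-\eta'})+\zeta(e^{\eta'}-1)\big].
$$
If $V\le b\sqrt n$, the bracket equals $n[\eta'-\bar\lambda(1-e^{-\eta'})+o(1)]$, which is negative for large $n$. Otherwise the drift is at most $c\,n\,e^{-\eta'b\sqrt n}$.

Each empty tick lowers the bounded process $f$ by $1-e^{-\eta'}$. So the long-run expected rate of empty ticks is at most $c\,n\,e^{-\eta'b\sqrt n}$. A tick fails to produce a match only if it is empty for some class. The rate of failed ticks is therefore at most $c\,K_n\,n\,e^{-\eta'b\sqrt n}$, which tends to zero because $\eta'b>\beta$.

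Combining Steps 3 and 4 for all types gives
$$
\limsup_nJ_n\le\sum_j\alpha_j\,\kappa_j(\mu/\theta_j+b)+3\varepsilon-p\mu .
$$
Let $\varepsilon\downarrow0$ and $b\downarrow\beta/\eta$ along a diagonal sequence. The continuity of the $\kappa_j$ gives the result. ∎

### C.3 Proof of Theorem 5(b)

Let $\mu$ attain the infimum defining $\gamma(0)$. For each type, put $r=\mu/\theta$ and $g=\kappa(r)+\varepsilon$, where $0<\varepsilon\le1$. Given $P_0$, choose $a>r(g)>r$ with $P=\Pi_g(a)\ge P_0$.

By (12), $\mathcal H\Psi_a\le g$. Round the corner of $\Psi_a$ and cut off its tail as in Step 1 of C.2. The resulting function $\Psi$ is bounded, equals $P$ near $r$, and satisfies $\mathcal H\Psi\le g+\varepsilon$. Use the feedback $\hat u(\Psi(y))$ for all $y\le\bar y$, and stop arrivals above $\bar y$.

The estimates for the last two regions in Step 3 of C.2 apply and do not use (10). Each empty tick now lowers $\phi_n(Y)$ by exactly $P/\sqrt n$. Dynkin's formula shows that, for large $n$, the average running cost is at most $\kappa(r)+4\varepsilon$. It also bounds the rate of empty ticks by $(\kappa(r)+4\varepsilon)\sqrt n/P$.

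Let $\alpha_{n,j}$ be the proportion of classes of type $j$. For $n$ beyond a threshold that depends on $\varepsilon$ and $P_0$ but not on $K_n$,
$$
J_n\le\sum_j\alpha_{n,j}\,\kappa_j(\mu/\theta_j)-p\mu+4\varepsilon+c\,K_n/P_0 ,
$$
where $c$ does not depend on $\varepsilon$ or $P_0$. Take $\varepsilon=1/l$ and $P_0=l^2$, and let $n_1<n_2<\cdots$ be corresponding thresholds. Set $\bar K_n=l$ for $n_l\le n<n_{l+1}$. If $K_n\le\bar K_n$, then $\limsup_nJ_n\le\gamma(0)$. Theorem 4 gives the reverse inequality. ∎

## Appendix D. Proof of Theorem 7

Here $\gamma(0)=\min_r\{\kappa(r)-p\theta r\}$. Let $\varrho$ be the centered normal law with variance $1/(2\theta)$. The effect of the initial state in (5) decays exponentially, so we may start from $\varrho^{\otimes K}$.

**Step 1: Reduction to a quadratic form.** Replacing $u_i$ by $u_i\wedge0$ raises $Y_i$ without changing the running cost. We may thus assume that $C(u_i)=u_i^2/2$. Put $\Phi(y)=-pK\theta\min_iy_i$, and let $\mathbb E^0$ refer to the uncontrolled process. Girsanov's theorem and Jensen's inequality give
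$$
\mathbb E\int_0^T\big(\tfrac12|u|^2+\Phi(Y)\big)dt\ge-\log\mathbb E^0\exp\Big(-\int_0^T\Phi(Y)\,dt\Big).
$$
By the Feynman–Kac formula and the spectral theorem, the right side is at least $TE_K$, where
$$
E_K=\inf\Big\{\int\big(\tfrac12|\nabla f|^2+\Phi f^2\big)\,d\varrho^{\otimes K}:\ f\in C_c^\infty,\ \int f^2d\varrho^{\otimes K}=1\Big\}.
$$
Hence $K\Gamma_K\ge E_K$.

**Step 2: A one-dimensional inequality.** Let $f$ be Lipschitz with compact support, and let $\Pi\ge0$ be $C^1$ near that support. Integration by parts gives
$$
0\le\tfrac12\int(f'-\Pi f)^2d\varrho=\int\big(\tfrac12f'^2-(\mathcal H\Pi)f^2\big)d\varrho .
$$
Take first $\Pi\equiv p$. Then take $\Pi=\Pi_g$ with $0<g<\kappa(r)$, so that $r(g)<r$. We obtain
$$
\begin{aligned}
\int\big(\tfrac12f'^2-p\theta yf^2\big)d\varrho&\ge-\frac{p^2}2\int f^2d\varrho,\\
\int\tfrac12f'^2d\varrho&\ge\kappa(r)\int f^2d\varrho\qquad\text{if }f=0\text{ on }(-\infty,r].
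\end{aligned} \tag{19}
$$

Fix $\delta>0$, and put $\Lambda_0=(\gamma(0)+p^2/2)^+$ and $\Lambda=\Lambda_0+\pi^2/(8\delta^2)$. We claim that, for every $m\in\mathbb R$,
$$
\int\Big(\tfrac12f'^2+\big[\Lambda\mathbf 1_{\{y<m\}}-p\theta(y\wedge m)\big]f^2\Big)d\varrho\ge(\gamma(0)-p\theta\delta)\int f^2d\varrho. \tag{20}
$$

Let $\vartheta$ rise linearly from $0$ at $m-\delta$ to $\pi/2$ at $m$, and be constant elsewhere. Set $f_1=f\sin\vartheta$ and $f_2=f\cos\vartheta$. Since $f_1'^2+f_2'^2=f'^2+\vartheta'^2f^2$, the left side of (20) is at least
$$
\int\big(\tfrac12f_1'^2-p\theta mf_1^2\big)d\varrho+\int\big(\tfrac12f_2'^2+(\Lambda_0-p\theta y)f_2^2\big)d\varrho .
$$
By (19), the first integral is at least
$$
(\kappa(m-\delta)-p\theta m)\int f_1^2d\varrho\ge(\gamma(0)-p\theta\delta)\int f_1^2d\varrho .
$$
The second is at least $\gamma(0)\int f_2^2d\varrho$. This proves (20).

**Step 3: The lower bound on $\Gamma_K$.** Apply (20) in the coordinate $y_i$, with the other coordinates fixed and $m=m_i:=\min_{l\ne i}y_l$. Observe that
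$$
\sum_i(y_i\wedge m_i)=K\min_iy_i,\qquad\sum_i\mathbf 1_{\{y_i<m_i\}}\le1 .
$$
Integrating over the other coordinates and summing over $i$ gives $E_K+\Lambda\ge K(\gamma(0)-p\theta\delta)$. With $\delta=K^{-1/3}$, this yields $\Gamma_K\ge\gamma(0)-c'K^{-1/3}$.

**Step 4: The upper bound on $\Gamma_K$.** For $z=\varepsilon\mathbf 1_{\{N(0)<r\}}$ we have $\mathcal D_r(z)=\varepsilon\,\mathbb E(r-N(0))^+-O(\varepsilon^2)$. So $\kappa>0$ everywhere. Being convex and nondecreasing with infimum zero, $\kappa$ is then strictly increasing. Let $r$ minimize $\kappa(r)-p\theta r$, and put $g=\kappa(r)$. Then $r=r(g)$.

For $a\in(r,r+1)$, let each class use the feedback $-\Psi_a(Y_i)$. By (13), its stationary running cost is at most $g$. The classes are independent, with stationary density proportional to
$$
\psi_a(y)^2e^{-\theta y^2},\qquad\psi_a(y)=\exp\int_{r+1}^y\Psi_a .
$$

The function $\psi=\exp\int_{r+1}^y\Pi_g$ solves the linear equation (11), so it extends smoothly to $r$. Since $\psi'/\psi\to\infty$ there, $\psi(r)=0$. As $a\downarrow r$, the functions $\psi_a$ decrease to $\psi\mathbf 1_{(r,\infty)}$.

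Let $Z_1,\dots,Z_K$ be independent with the limiting density. Then $Z_i>r$, and $\mathbb P(Z_i<r+\delta)\le c\,\delta^3$ for all $\delta>0$. By dominated convergence and a union bound,
$$
\Gamma_K\le g-p\theta\,\mathbb E\min_iZ_i\le\gamma(0)-p\theta\,\delta\,(1-cK\delta^3).
$$
The choice $\delta=(2cK)^{-1/3}$ completes the proof. ∎
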